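# Tardos's Theorem for Linear Programming by Iterative Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the integral linear program min(cx: Ax ≥ b, x ≥ 0), with m constraints and n variables, can be solved in $O(N^{6.5}\log(N+A_{max}+1))$ arithmetic operations, where N = m + n and $A_{max}=\max|a_{ij}|$. For n ≤ m this is the bound in Orlin's version of Tardos's theorem. The algorithm is one loop that rounds the primal and dual solutions together, and it calls Karmarkar's algorithm O(N) times. The proof needs no proximity theorem, elimination of variables, recursion or lattice reduction.

**Subject Classification:** Linear programming; computational complexity.

## Introduction

Tardos [1986] proved that a linear program can be solved in a number of arithmetic operations that is polynomial in the size of its constraint matrix, however long the entries of b and c may be. Orlin [1986] gave a dual version of her method. His main theorem is the bound $O(m^{6.5}\log(m+A_{max}+1))$, and its proof assumes n ≤ m.

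Both authors round one of the vectors b and c, and show that solving the rounded problem allows a variable to be eliminated. The other vector is still long, so each rounded problem needs an inner loop of the same kind. The framework of Dadush, Natura and Végh [2020] also has two nested loops and rests on proximity theorems. Frank and Tardos [1987] need only one linear program, but they construct its data by lattice basis reduction. Vavasis and Ye [1996] use a detailed analysis of the central path. Strongly polynomial algorithms for all linear programs have now been announced, first by OpenAI; see Li, Tang and Fang [2026]. Those arguments are much longer, and the improved bound $O(nm^2+m^{50})$ of Li, Tang and Fang does not imply Orlin's.

Our algorithm remembers nothing but a basis. It rounds the current primal and dual solutions to a few significant digits, solves the rounded problem, and picks a new basis greedily. The parallelogram law shows that this shrinks a measure of error by a large factor. The number of iterations thus seems to depend on the lengths of b and c. However, the algorithm cannot distinguish (b, c) from a certain short vector, whose existence follows from Cramer's rule. It therefore stops as early as it would on that vector, which never has to be computed.

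The only outside tools are elementary linear programming theory and Karmarkar's [1984] algorithm, which Orlin also uses. As in his model, the long numbers are only added, subtracted, compared and multiplied by short integers. Our rounded problems have numbers of the same order of length as his, but there are O(m) problems instead of $O(m^2)$. This also settles a point in his count, which allows each problem a factor of m fewer operations than Karmarkar's bound gives. We charge the full bound. We do not improve on the running time of Dadush, Natura and Végh.

Several ingredients are borrowed. The skew-symmetric formulation and the perturbation in Fact 2 are classical. Iterative refinement of a primal-dual pair, with a weakly polynomial analysis, is due to Gleixner, Steffy and Wolter [2016]. Frank and Tardos replace widely separated scales by powers of a moderate number, as we do in Lemma 1. Our use of a maximum weight basis follows Monteiro, O'Neal and Tsuchiya [2004]. Short equivalent vectors, and their role in bounding running times, are studied by Eisenbrand et al. [2023] and Levin [2025]; the vertex argument in Lemma 3 can be found in Levin's paper. We prove each of these facts in the form needed. What appears to be new is their combination with the estimate in Lemma 2.

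## 1. The Problem and the Algorithm

Let A be an integral m × n matrix with m, n ≥ 1, and let b and c be integral vectors. The problem is

$$\text{Minimize } cx \quad\text{subject to}\quad Ax\ge b,\ \ x\ge 0. \tag{1}$$

Absolute values and inequalities of vectors are taken componentwise. Put N = m + n and

$$S=\begin{bmatrix}0&-A^t\\ A&0\end{bmatrix},\qquad G=[-S,\ I],\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

Write a vector $u\in\mathbb R^{2N}$ as u = (z, s), where z = (x, y) holds the primal and dual variables and s holds the slacks. We call $z_i,s_i$ a *complementary pair*, and define the quadratic form $g(u)=z\cdot s$. The pairs of optimal solutions of (1) and its dual correspond to the solutions of

$$Gu=q,\qquad u\ge0,\qquad g(u)=0. \tag{2}$$

The form g is nondecreasing on nonnegative vectors. Since S is skew-symmetric, $g(u)=z\cdot Gu$. Hence g vanishes on the kernel of G, and it equals the duality gap $q\cdot z$ when Gu = q. For any real vector q, let LP(q) be the linear program

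$$\text{Minimize } q\cdot z\quad\text{subject to}\quad Gu=q,\ \ u\ge0 .$$

A *basis* is a nonsingular N × N submatrix of G. It *solves* (2) if its basic solution satisfies (2). By the duality theorem, a feasible LP(q) has optimal value zero, and then some basis solves (2).

We use Karmarkar's theorem in the following form. Take an integral linear program with O(N) variables and constraints. Let L ≥ N bound the number of bits in each subdeterminant of its matrix and in each entry of its right-hand side and cost vector. Then $O(N^{3.5}L)$ arithmetic operations on numbers of O(L) bits suffice to find an optimal basic solution or to show that none exists. (See Karmarkar [1984], and also Vaidya [1990], who lowers the exponent to 3.)

Our constants are

$$M=2N\cdot N!\,(A_{max}+1)^N,\qquad R=M^5,\qquad K=M^7 .$$

Note that M ≥ 4N ≥ 8 and $\log M=O(N\log(N+A_{max}+1))$.

**FACT 1.** For every basis B, the matrix $|\det B|\,B^{-1}G$ is integral and its rows have 1-norm at most M. The same therefore holds for its submatrices $|\det B|\,B^{-1}$ and $|\det B|\,I$.

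PROOF. By Cramer's rule, each of the 2N entries in a row is, up to sign, an N × N minor of G. □

Call q *nondegenerate* if $B^{-1}q$ has no zero entry for any basis B.

**FACT 2.** The vector $q^\circ=K^Nq+(1,K,\dots,K^{N-1})$ is nondegenerate. A basis that solves (2) for $q^\circ$ also solves it for q. If LP(q) is feasible, then so is LP($q^\circ$).

PROOF. Let v be a row of $|\det B|\,B^{-1}$. It is integral and nonzero, and $\|v\|_1<K$. In

$$v\cdot q^\circ=v_1+v_2K+\dots+v_NK^{N-1}+(v\cdot q)K^N$$

the last nonzero term therefore outweighs all the others together. So $v\cdot q^\circ\neq0$, and $v\cdot q^\circ>0$ implies $v\cdot q\ge0$. Thus a basis that solves (2) for $q^\circ$ contains no complementary pair and is feasible for q. For the last claim, multiply a feasible solution by $K^N$ and add $(1,K,\dots,K^{N-1})$ to s. □

We state the algorithm next and analyze it afterwards. Ties are broken by index.

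**ALGORITHM 1.**

STEP 0. Replace q by $q^\circ$, and let B = I.

STEP 1. Compute the basic solution u of Gu = q for the basis B. If u satisfies (2), return B. Otherwise, if Step 4 has been executed 60N times, stop and report that (2) has no solution.

STEP 2. List the absolute values of the basic variables as $a_1\le\dots\le a_N$. Cut the list into groups, starting a group at i = 1 and wherever $a_i\ge K^2a_{i-1}$. In the group that starts at position h, put

$$k_h=K,\qquad k_i=\Big\lfloor \frac{k_{i-1}}{K}\Big\lfloor \frac{Ka_i}{a_{i-1}}\Big\rfloor\Big\rfloor\quad\text{for } i>h,$$

and give the variable in position i the value $K^{2h}k_i$. Give the nonbasic variables the value 0. Call the resulting vector $p'\in\mathbb Z^{2N}$.

STEP 3. Let D be the diagonal matrix with entries $R\,\mathrm{sign}(u_j)+2$. Use Karmarkar's algorithm to find an optimal basic solution t′ of LP(GDp′). If this program is infeasible, stop and report that (2) has no solution.

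STEP 4. Scan the columns of G in nonincreasing order of the weights t′ + p′, keeping each column that is linearly independent of those already kept. Let B be the resulting basis, and go to Step 1.

Here is the idea. Up to scale, p′ is a floating-point copy of |u| in which the large gaps between exponents have been shortened. Lemma 1 shows that the shortening has no effect on the choice of basis. If we ignore it, then Dp′ is u rounded slightly upward, and t′ is an exact solution of the rounded problem. Subtracting the rounding error from t′ gives a solution of Gu = q that is much better than u. Step 4 turns it into a basic solution and gives up only part of the gain.

Call two real vectors p and p′ *H-equivalent* if $v\cdot p$ and $v\cdot p'$ have the same sign (positive, negative or zero) for every integral v with $\|v\|_1<H$.

**LEMMA 1.** Let q be nondegenerate. The entries of p′ in Step 2 are at most $K^{2N+1}$, and p′ is K-equivalent to a real vector p such that

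$$Rp\le|u|\le(R+1)p. \tag{3}$$

PROOF. Index the basic variables by their positions in the list. For i in the group that starts at h, put $p_i=k_i\,a_h/(KR)$. Put p = 0 on the nonbasic variables. Every floor in Step 2 is applied to a number that is at least K, and so multiplies it by a factor between 1 − 1/K and 1. Hence

$$(1-2N/K)\,Ka_i/a_h\ \le\ k_i\ \le\ Ka_i/a_h .$$

Since K ≥ 2N(R + 1), this gives (3). Since $a_i/a_h\le K^{2(i-h)}$, it also gives $p'_i\le K^{2i+1}$.

On the group that starts at h, both vectors consist of the integers $k_i$ multiplied by a unit. The unit is $K^{2h}$ for p′ and $a_h/(KR)$ for p. In each vector the unit is at least K times every entry in the earlier groups, because for j < h we have

$$p'_j\le K^{2h-1}\qquad\text{and}\qquad p_j\le a_j/R\le a_h/(K^2R).$$

Now let v be integral with $\|v\|_1<K$, and consider the last group on which $\sum v_ik_i\ne0$. In absolute value, this group contributes at least one unit to the inner product, and the earlier groups together contribute less. So it determines the sign of both $v\cdot p$ and $v\cdot p'$. If there is no such group, both are zero. □

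**LEMMA 2.** Let q be nondegenerate and let $u^*$ be a solution of (2). For a basis B with basic solution u, define

$$\Phi(B)=g(|u|+u^*).$$

Then the program in Step 3 is feasible, and the basis $B^+$ chosen in Step 4 satisfies $\Phi(B^+)\le\Phi(B)/M$.

PROOF. Take p from Lemma 1, and let e = Dp − u be the rounding error. By (3), $|u_j-R\,\mathrm{sign}(u_j)p_j|\le p_j$ for each j. Hence

$$p\le e\le 3p\le (3/R)\,|u|. \tag{4}$$

The vector $f=u^*+e$ is nonnegative and satisfies Gf = GDp, so LP(GDp) is feasible.

We first pass from p′ to p. For any basis F, let t and t′ be its basic solutions for the right-hand sides GDp and GDp′. Consider an entry of t, or a difference of two entries of t + p. By Fact 1, its product with |det F| has the form $v\cdot p$, where v is integral and $\|v\|_1\le2M(R+3)<K$. The corresponding primed quantity is $v\cdot p'$. By Lemma 1, therefore, t and t′ have the same signs, and t + p and t′ + p′ are ordered alike.

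Choosing F feasible for LP(GDp) shows that the program in Step 3 is feasible. Now choose F to be a basis of the solution t′ found in Step 3. Then

$$t\ge0,\qquad g(t)=0,\qquad Gt=Gf,$$

and Step 4 scans the columns in nonincreasing order of w = t + p.

Next we bound the basic solution $u^+$ of $B^+$. Since G(t − e) = q, its basic part is $(B^+)^{-1}G(t-e)$. Each column of G is a combination of columns of $B^+$ that were scanned no later than it. So the row of $(B^+)^{-1}G$ belonging to a basic variable i is zero in every column j with $w_j>w_i$. This row has 1-norm at most M, and |t − e| ≤ 3w by (4). Therefore

$$|u^+|\le 3Mw\le3M(t+e),\qquad\text{and so}\qquad \Phi(B^+)\le 9M^2\,g(t+f). \tag{5}$$

Finally, like every quadratic form, g satisfies the parallelogram law

$$g(t+f)+g(t-f)=2g(t)+2g(f).$$

Here g(t) = 0, and g(t − f) = 0 because t − f is in the kernel of G. Using (4), we obtain

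$$g(t+f)=2g(f)\le 2g\big((3/R)|u|+u^*\big)\le(6/R)\,\Phi(B).$$

The last inequality follows on expanding g, since $g(u^*)=0$ and 3/R ≤ 1. With (5), this gives $\Phi(B^+)\le54M^{-3}\Phi(B)\le\Phi(B)/M$. □

**LEMMA 3.** Let q be integral and nondegenerate, and suppose that (2) has a solution. Then the loop of Steps 1–4 returns a basis that solves (2).

PROOF. The loop consults q only to find the signs of the numbers $u_j$ and $K|u_i|-\ell|u_j|$, for integers $0\le\ell\le K^3$. Indeed, these signs determine the test in Step 1, the sorted list, the groups, and the inner floors in Step 2. By Fact 1, each is the sign of $v\cdot q$ for an integral v with $\|v\|_1\le M(K+K^3)<K^4$. So the loop visits the same bases, and stops in the same way, if q is replaced by a $K^4$-equivalent vector. Such a vector is also nondegenerate, and the same bases solve (2) for it.

There is a short vector of this kind. Let v range over the integral vectors with $\|v\|_1<K^4$, and consider the polyhedron of all $\xi\in\mathbb R^N$ such that

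$$v\cdot\xi\ge1\ \text{ if }\ v\cdot q>0,\qquad v\cdot\xi=0\ \text{ if }\ v\cdot q=0 .$$

It contains q, and all its points are $K^4$-equivalent to q. It has a vertex, since each unit vector or its negative occurs in a constraint. A determinant is at most the product of the 1-norms of its rows in absolute value. By Cramer's rule, some positive multiple of the vertex is therefore integral, with entries at most $K^{4N}=M^{28N}$ in absolute value. We may assume that q is this vector.

By Fact 1, every basic variable of every basic solution now has absolute value between 1/M and $M^{28N+1}$. Let $B^*$ solve (2), and let $u^*$ be its basic solution. For every basis B,

$$\Phi(B)\le N(2M^{28N+1})^2\le M^{56N+3}.$$

The basis $B^*$ contains exactly one member of each complementary pair. If $B\ne B^*$, then B contains a variable whose partner is in $B^*$, and hence $\Phi(B)\ge M^{-2}$. By Lemma 2, the loop never stops in Step 3, and it reaches a basis that solves (2) after at most 56N + 6 ≤ 60N executions of Step 4. □

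**THEOREM 1.** Let A, b and c be integral, and let N = m + n. At most two runs of Algorithm 1 determine whether (1) is infeasible, is unbounded, or has an optimum. In the last case they give optimal basic solutions of (1) and its dual. They use

$$O\big(N^{6.5}\log(N+A_{max}+1)\big)$$

arithmetic operations, on numbers whose length is polynomial in the input size. For n ≤ m the bound is $O(m^{6.5}\log(m+A_{max}+1))$.

PROOF. By Fact 2 and Lemma 3, the algorithm returns a basis exactly when (1) has an optimum, and this basis solves (2) for the original q. The primal and dual equations in Gu = q have no variable in common. The basis therefore splits into a primal basis and a dual basis, which give the required solutions. If no basis is returned, then (1) is infeasible or unbounded. A second run with c = 0 tells which, since it returns a basis exactly when (1) is feasible.

Step 0 takes O(N) operations, and there are O(N) iterations. Steps 1 and 4 take $O(N^3)$ operations by fraction-free Gaussian elimination, where we store the integral vector $|\det B|\,u$ in place of u. Step 2 consists of a sort and at most N binary searches of O(log M) steps each. By Fact 1 and Lemma 1, the program in Step 3 has L = O(N log M), so it is solved in $O(N^{4.5}\log M)$ operations. The total is $O(N^{5.5}\log M)$, which is the stated bound.

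The only long numbers are linear combinations of the entries of b and c, with integral coefficients of O(N log M) bits. They are only added, subtracted, compared and multiplied by integers of that length. All other numbers have O(N log M) bits. The output is an integral vector together with the denominator |det B|. □

## Conclusions

Orlin considered solving the primal and dual together, and set the idea aside because his reduction fails when the long data appear in both the objective and the right-hand side. The proof above uses exactly that formulation. On the combined system the objective is the fixed quadratic form g, so only a right-hand side has to be rounded. Rounding each entry relative to its own size then makes progress on all scales at once, and no variable ever has to be fixed.

Any exact solver that returns a basic solution can be used in Step 3. With the algorithm of Vaidya [1990], the exponent 6.5 becomes 6. Tardos's method solves $O(N^2)$ programs with numbers of O(log M) bits, while ours solves O(N) programs with numbers of O(N log M) bits. We do not know whether O(N) programs with the shorter numbers suffice.
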